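# Learning Polytopes under Any Log-Concave Distribution in Quasi-Polynomial Time via the Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an intersection of halfspaces is one of the oldest problems in learning theory. Under the Gaussian distribution, an intersection of $k$ halfspaces in $\mathbb R^d$ can be learned to constant error in time $d^{O(\log k)}$. It has remained open whether quasi-polynomial time also suffices under an arbitrary log-concave distribution, or for recovering a polytope from uniform samples.

We show that it suffices for both problems. Our algorithm reaches error $\varepsilon$ in time $\exp(\mathrm{polylog}(dk/\varepsilon))$, uses only positive examples, and does not know the distribution. It rests on two estimates. A facet forces some cumulant of the data to be large in its normal direction, while the Poincaré inequality keeps the whole cumulant tensor small.

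## 1 Introduction

A polytope in $\mathbb R^d$ with $k$ facets can be learned from a number of examples polynomial in $d$ and $k$. The difficulty is computational. Without assumptions on the data the problem is cryptographically hard (Klivans & Sherstov, 2009), and the standard assumption is that the inputs are log-concave. A closely related problem asks for a polytope given uniformly random points inside it (Frieze et al., 1996; Goyal & Rademacher, 2009).

For Gaussian inputs, Klivans et al. (2008) showed that polynomial regression of degree $O(\log k)$ achieves constant error, because polytopes have Gaussian surface area $O(\sqrt{\log k})$. This argument does not extend to all log-concave laws. Under the uniform law on $[-1,1]^d$, the cube shrunk by the factor $1-1/d$ has $2d$ facets, constant probability, and surface area of order $d$. To our knowledge, all previous algorithms for general log-concave inputs take exponential time once $k\ge d$.

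In this paper we locate the facets directly. The positive examples are themselves log-concave, so they satisfy a Poincaré inequality. We use that inequality to find the directions in which their density drops abruptly to zero.

### 1.1 Contributions

- Theorem 1.1 below learns a polytope from positive examples under any log-concave measure. With Lebesgue measure, it recovers a polytope from uniform samples. With a probability measure, it gives a PAC learner (Corollary 4.7).
- The running time is quasi-polynomial in $d$, $k$ and $1/\varepsilon$ jointly. To our knowledge this is new even for Gaussian inputs.
- The main step applies to every log-concave distribution. It finds each supporting hyperplane at which the marginal density has a non-negligible jump (Theorem 4.5).

**Theorem 1.1.** *There are a constant $C$ and a randomized algorithm with the following guarantee. Let $d\ge2$, $k\ge1$ and $\varepsilon\in(0,1/2)$. Let $\mu$ be a measure on $\mathbb R^d$, not necessarily finite, with a log-concave density. Let $K$ be an intersection of $k$ closed halfspaces with $0<\mu(K)<\infty$. Given $k$, $\varepsilon$ and independent samples from $\mu$ conditioned on $K$, the algorithm runs in time*
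$$\exp\Big(\big(C\log(dk/\varepsilon)\big)^{C}\Big)$$
*and outputs an intersection of halfspaces $\widehat K$ such that, with probability at least $1-\varepsilon$,*
$$\mu(\widehat K\,\triangle\,K)\le\varepsilon\,\mu(K).$$

## 2 Related Work

**Intersections of few halfspaces.** Blum & Kannan (1997) learn a constant number of halfspaces under the uniform law on a ball. For log-concave inputs and hyperplanes through the mean, Klivans et al. (2009) learn two halfspaces in polynomial time. In the same setting Vempala (2010a) learns $k$ halfspaces in time $(dk/\varepsilon)^{O(r)}$, where $r$ is the dimension spanned by the normals. Kane et al. (2013) agnostically learn any function of constantly many halfspaces under log-concave inputs, in polynomial time for constant $\varepsilon$.

**Polynomial approximation.** For Gaussian inputs, regression takes time $d^{\tilde O(\log k/\varepsilon^2)}$ (Klivans et al., 2008; Pesenti et al., 2026). Vempala (2010b) improves the dependence on $d$ by reducing the dimension first, and Kontonis et al. (2019) treat positive examples alone. Recent extensions beyond the Gaussian concern concepts of low intrinsic dimension (Klivans et al., 2026), Lipschitz targets (Bizeul & Klartag, 2025), and robust classifiers (Lange et al., 2026). Regression tolerates adversarial label noise, which we do not consider.

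**Learning convex bodies from uniform samples.** Parallelepipeds (Frieze et al., 1996) and simplices (Anderson et al., 2013) can be learned in polynomial time from low-order moments. General convex bodies require $2^{\Omega(\sqrt d)}$ samples (Goyal & Rademacher, 2009). Polytopes with polynomially many facets lie between these cases.

**Cumulants and tensors.** The use of an iterated Poincaré inequality to bound polynomials, as in Lemma 3.2, appears in Li & Liu (2022). Cumulant bounds of this kind also figure in the recent proofs of the Kannan–Lovász–Simonovits conjecture (Bizeul et al., 2026; Balasubramanian & Kasiviswanathan, 2026). We need only the earlier logarithmic bound of Klartag (2023). Lemma 4.1 is a quantitative relative of the theorem of Marcinkiewicz (1939) that a non-Gaussian law cannot have a polynomial cumulant generating function. Isolating a tensor component by a lucky Gaussian contraction is familiar from Barak et al. (2015) and Ma et al. (2016). Our two iterations borrow the variance decrement of correlation rounding (Barak et al., 2011) and the centroid cuts of Bertsimas & Vempala (2004).

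## 3 Background and Notation

### 3.1 Preliminaries

All log-concave distributions below have densities. A distribution is *$\zeta$-isotropic* if its mean has norm at most $\zeta$ and its covariance is within $\zeta$ of the identity in operator norm. It is *isotropic* if this holds with $\zeta=0$. We use the following standard facts (Lovász & Vempala, 2007; for (P3), see Klivans et al., 2009).

- **(P1)** A measure with a log-concave density satisfies $\mu((1-s)A+sB)\ge\mu(A)^{1-s}\mu(B)^s$ for convex $A,B$ and $s\in(0,1)$. Log-concavity is preserved by invertible affine maps, marginals, and conditioning on convex sets.
- **(P2)** An isotropic log-concave real variable $Y$ has density at most $1$. It satisfies $\mathbb P(|Y|>s)\le e^{1-s}$ and $1/e\le\mathbb P(Y\le0)\le1-1/e$.
- **(P3)** An isotropic log-concave density on $\mathbb R$ or $\mathbb R^2$ is at most $Ce^{-c|y|}$ at $y$.
- **(P4)** From $\mathrm{poly}(d/(\zeta\beta))$ samples of a log-concave distribution one can compute, with probability $1-\beta$, affine coordinates in which it is $\zeta$-isotropic.

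**Notation.** The letters $C,c$ denote positive absolute constants, and all implied constants are absolute. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm of a tensor. For a distribution $\nu$, let $\sigma_\nu(f)$ be the standard deviation of $f$, and let $\nu_Q$ be $\nu$ conditioned on $Q$. A subscript $Q$, as in $\mathbb E_Q$ or $\sigma_Q$, refers to $\nu_Q$. The letter $L$ always denotes an integer with $L\ge C_0\log(2d)$, where $C_0$ is a sufficiently large constant.

**Routines.** Time counts samples and real arithmetic operations, including Gaussian draws and eigendecompositions. Our routines succeed with small probability and are repeated only at the end. Each has a fixed time budget, and returns an arbitrary output if it exceeds the budget or meets an undefined operation.

We sample from $\nu_Q$ by rejection. If $\nu(Q)\ge p$, then $\lceil2n/p\rceil$ draws from $\nu$ yield $n$ points of $Q$ with probability at least $1/2$. Given this event, the first $n$ such points are independent samples from $\nu_Q$.

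### 3.2 The Poincaré Inequality

**Definition 3.1.** A distribution $\nu$ satisfies the *Poincaré inequality* with constant $\rho$ if $\mathrm{Var}_\nu(f)\le\rho\,\mathbb E_\nu|\nabla f|^2$ for all locally Lipschitz $f$.

Klartag (2023) proved that every log-concave distribution on $\mathbb R^d$ with covariance at most $2I$ satisfies this inequality with $\rho=C\log(2d)$. We fix this value of $\rho$, and take $C_0$ large enough that $1\le\rho\le L$ and $d\le2^L$. By Gromov & Milman (1983), the inequality implies that every $1$-Lipschitz function $\varphi$ satisfies
$$\nu\big(|\varphi-\mathbb E_\nu\varphi|\ge s\big)\le Ce^{-cs/\sqrt\rho}.\tag{1}$$

#### 3.2.1 Poincaré and cumulants

Let $\Lambda(z)=\log\mathbb Ee^{\langle z,X\rangle}$. The $j$-th *cumulant tensor* of $X$ is $\kappa_j=\nabla^j\Lambda(0)$. It has $d^j$ entries, but the Poincaré inequality makes its norm far smaller than $d^{j/2}$ in the range of $j$ that we use.

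**Lemma 3.2.** *If $X$ is log-concave and $\frac12$-isotropic, then $\|\kappa_j\|_F\le\sqrt d\,\rho^{j/2}\,j!$ for all $j\ge2$.*

*Proof.* Define the tensor-valued Appell polynomials
$$A_n(x)=\nabla_z^n\,e^{\langle z,x\rangle-\Lambda(z)}\big|_{z=0}.$$
Then $A_0=1$ and $\mathbb EA_n(X)=0$ for $n\ge1$. For a symmetric tensor $S$ of order $n$, with slices $S_a=S(e_a,\cdot)$, we have $\partial_a\langle A_n,S\rangle=n\langle A_{n-1},S_a\rangle$. The Poincaré inequality and induction give
$$\mathbb E\langle A_n(X),S\rangle^2\le\rho n^2\sum_{a=1}^d\mathbb E\langle A_{n-1}(X),S_a\rangle^2\le\rho^n(n!)^2\|S\|_F^2 .$$
Now differentiate the identity $\partial_a\Lambda(z)=\mathbb E[X_ae^{\langle z,X\rangle-\Lambda(z)}]$ a further $n=j-1$ times at $0$. This gives
$$\langle\kappa_j,e_a\otimes S\rangle=\mathrm{Cov}\big(X_a,\langle A_n(X),S\rangle\big)\le\rho^{j/2}\,n!\,\|S\|_F .$$
Hence each of the $d$ slices of $\kappa_j$ has norm at most $\rho^{j/2}j!$. ∎

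#### 3.2.2 Estimating cumulants from samples

**Proposition 3.3.** *Let $X$ be as in Lemma 3.2, let $j\ge2$ and let $\xi\in(0,1)$. In time $(dj)^{O(j)}\xi^{-2}$ one can compute from samples a symmetric tensor $T$ such that $\|T-\kappa_j\|_F\le\xi$ with probability at least $1/2$.*

The proof is in Appendix A.

### 3.3 Walls

**Definition 3.4.** Let $\nu$ be log-concave, and let $\ell$ be a non-constant affine function with $\ell\ge0$ almost surely. Its *weight* is
$$w_\nu(\ell)=\lim_{s\downarrow0}\frac{\nu(\ell\le s)}{s}.$$
We call $\ell$ an *$\eta$-wall* of $\nu$ if $w_\nu(\ell)\,\sigma_\nu(\ell)\ge\eta$. An affine function $h$ is *$r$-aligned* with $\ell$ under $\nu$ if $\sigma_\nu(\ell-\lambda h)\le r\,\sigma_\nu(\ell)$ for some $\lambda>0$.

The limit exists because the density of $\ell$ is bounded and unimodal. These notions do not depend on the choice of affine coordinates. By (P2), the density of $\ell$ is at most $1/\sigma_\nu(\ell)$, so
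$$w_\nu(\ell)\,\sigma_\nu(\ell)\le1\qquad\text{and}\qquad\mathbb E_\nu\ell\ge\tfrac12\sigma_\nu(\ell).\tag{2}$$
By (P3), a wall cannot be far from the mean. Every $\eta$-wall satisfies
$$\mathbb E_\nu\ell\le C\log(2/\eta)\,\sigma_\nu(\ell).\tag{3}$$

### 3.4 Covering the Thin Directions

The Poincaré inequality has a second use. A set of moderate probability can be thin in only a few directions, so these directions have a small cover and can be guessed.

**Lemma 3.5.** *Let $m\ge1$ and $0<r\le1/100$. Let $\nu$ be log-concave, and let $Q$ be convex with $\nu(Q)\ge e^{-m}$. There is a routine that uses samples from $\nu$ and $\nu_Q$, runs in time $\mathrm{poly}(d)$, and outputs an affine function $h$ with the following property. For each non-constant affine $\ell$ with $\sigma_Q(\ell)\le r\,\sigma_\nu(\ell)$, the output is $100r$-aligned with $\ell$ under $\nu$ with probability at least $r^{C\rho m^2}$.*

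*Proof.* By (P4), with probability at least $1/2$ we obtain coordinates in which $\nu$ is $\frac12$-isotropic, together with a matrix $\widehat\Sigma$ satisfying $\frac12\mathrm{Cov}(\nu_Q)\preceq\widehat\Sigma\preceq2\,\mathrm{Cov}(\nu_Q)$. Let $V$ be the span of the eigenvectors of $\widehat\Sigma$ with eigenvalue at most $1/64$. Output $h=\langle v,\cdot\rangle$ for a uniformly random unit vector $v\in V$.

We first bound $n=\dim V$. Let $z$ be the mean of $\nu_Q$, let $\Pi$ be the orthogonal projection onto $V$, and put $\varphi(x)=|\Pi(x-z)|$. Then $\mathbb E_Q\varphi^2\le n/32$, so
$$\nu(\varphi\le\sqrt n/4)\ge e^{-m}/2 .$$
On the other hand, $\mathbb E_\nu\varphi^2\ge n/2$ and $\mathrm{Var}_\nu(\varphi)\le\rho$. If $n\ge4\rho$, it follows that $\mathbb E_\nu\varphi\ge\sqrt n/2$. By (1) we conclude that $n\le C\rho m^2$.

Scale $\ell$ so that its gradient $\theta$ is a unit vector. Then $\theta^\top\widehat\Sigma\theta\le4r^2$, which gives $|\theta-\Pi\theta|\le16r$. So $\theta$ is within $32r$ of a unit vector of $V$. The unit sphere of $V$ is covered by $(3/r)^n$ caps of radius $r$, and all such caps have equal measure. Hence $|v-\theta|\le33r$ with probability at least $(r/3)^n$. In that case $\sigma_\nu(\ell-h)\le33\sqrt3\,r\,\sigma_\nu(\ell)$. ∎

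## 4 Main Results

The argument has three steps. **Step 1:** A wall produces a large cumulant in its normal direction. Together with Lemma 3.2, this lets us find a cut that is weakly correlated with the wall. **Step 2:** Repeated cuts make the distribution thin in the normal direction, and Lemma 3.5 then recovers that direction accurately. **Step 3:** Facets that are not walls can be ignored, so the recovered directions determine the polytope.

### 4.1 The case of one wall

**Lemma 4.1.** *Let $Y$ be an isotropic log-concave real variable with $Y\le L$ almost surely, and write $\log\mathbb Ee^{zY}=\sum_{j\ge2}c_jz^j$ near $0$. Put $B=50L^3$ and $J=\lceil CL^7\rceil$, with $C$ sufficiently large. Then $|c_j|\ge B^{-j}$ for some $j$ with $L\le j\le J$.*

*Proof.* Suppose not. Let $M(z)=\mathbb Ee^{zY}$. By (P2) and the bound $Y\le L$, this function is analytic on $\operatorname{Re}z>-1$, and
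$$|M(z)|+|M'(z)|\le Ce^{L|z|}\qquad\text{for }\operatorname{Re}z\ge-\tfrac12 .$$
Let $q(z)=\sum_{j=2}^Jjc_jz^{j-1}$, a Taylor polynomial of $M'/M$. Then $D=M'-qM$ has a zero of order at least $J$ at the origin.

Write $q=q_0+q_1$, where $q_0$ contains the terms with $j<L$. For $|z|\le B/2$ our assumption gives
$$|q_1(z)|\le B^{-1}\sum_{j\ge1}j2^{1-j}\le1 .$$
Lemma 3.2 in dimension one gives $|c_j|\le C^j$, so $|q_0(z)|\le(CB)^L$ on the same set.

Put $a=B/8$ and $R=a+\frac12$. The bounds above show that $|D|\le e^{C'L^4}$ on the disc $|z-a|\le R$, where $C'$ does not depend on $J$. The Möbius map
$$\psi(z)=\frac{Rz}{R^2+a(z-a)}$$
sends this disc onto the unit disc and vanishes at $0$. On $[0,a]$ it increases from $0$ to $a/R=(1+4/B)^{-1}$. Applying the maximum principle to $D/\psi^J$, we get
$$|D(s)|\le e^{C'L^4}(1+4/B)^{-J}\le1\qquad\text{for }s\in[0,a].$$

For $s\ge0$ we have $M(s)\ge1$ and $0\le M'(s)/M(s)\le L$. Therefore the polynomial $q_0=M'/M-D/M-q_1$ is at most $L+2\le2L$ in absolute value on $[0,a]$. Its degree is less than $L$, so the Markov brothers' inequality gives
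$$|q_0'(0)|\le\frac{2L^2}{a}\cdot2L=\frac{32}{50}.$$
But $q_0'(0)=2c_2=\mathrm{Var}(Y)=1$, a contradiction. ∎

The next lemma extracts a direction from a tensor. It assumes no low-rank structure and uses only the Frobenius norm.

**Lemma 4.2.** *Let $T\ne0$ be a symmetric tensor of order $j\ge2$. Let $\theta$ be a unit vector with $|\langle T,\theta^{\otimes j}\rangle|\ge\Gamma^{-j}\|T\|_F$, where $\Gamma\ge1$. Let $u=T(g_1,\dots,g_{j-1},\cdot)$, where the $g_a$ are independent standard Gaussian vectors. Then*
$$\mathbb P\Big(|\langle u,\theta\rangle|>\frac{|u|}{2\Gamma}\Big)\ge e^{-Cj\Gamma^2}.$$

*Proof.* Put $\tau=\sqrt2\,\Gamma$ and $S=I+\tau^2\theta\theta^\top$, and define
$$N_i=\big\langle T,(S^{\otimes i}\otimes I^{\otimes(j-i)})T\big\rangle>0 .$$
We have $N_j\ge\tau^{2j}\langle T,\theta^{\otimes j}\rangle^2\ge2^jN_0$. Hence $N_{i+1}\ge2N_i$ for some $i\le j-1$.

Let $\mathbb P'$ be the law under which $g_1,\dots,g_i$ are shifted by $\tau\theta$. Each shifted vector has second moment matrix $S$. By the symmetry of $T$,
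$$\mathbb E'|u|^2=N_i\qquad\text{and}\qquad\tau^2\,\mathbb E'\langle u,\theta\rangle^2=N_{i+1}-N_i\ge\mathbb E'|u|^2 .$$
Let $A$ be the event in the statement. Outside $A$ we have $\langle u,\theta\rangle^2\le|u|^2/(2\tau^2)$, so
$$\mathbb E'\big[\langle u,\theta\rangle^2\mathbf 1_A\big]\ge\tfrac12\,\mathbb E'\langle u,\theta\rangle^2 .$$
A polynomial $f$ of degree at most $j$ in Gaussian variables satisfies $\mathbb Ef^4\le9^j(\mathbb Ef^2)^2$, by hypercontractivity (Janson, 1997). Cauchy–Schwarz therefore gives $\mathbb P'(A)\ge9^{-j}/4$. Finally,
$$\mathbb P'(A)^2\le\mathbb P(A)\,\mathbb E\big[(d\mathbb P'/d\mathbb P)^2\big]=\mathbb P(A)\,e^{i\tau^2}.\qquad∎$$

These two lemmas and Lemma 3.2 yield Step 1. The proof is in Appendix B.

**Lemma 4.3.** *There is a routine that, given $L$ and samples from a log-concave $\nu$, runs in time $\exp(L^{O(1)})$ and outputs a halfspace $G$ with the following property. Let $\ell$ be any non-constant affine function with $\ell\ge0$ almost surely and $\mathbb E_\nu\ell\le L\sigma_\nu(\ell)$. Then, with probability at least $\exp(-L^{O(1)})$,*
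$$|\mathrm{Cov}_\nu(\ell,\mathbf 1_G)|\ge L^{-8}\sigma_\nu(\ell).$$

#### 4.1.1 From weak correlation to high accuracy

Step 2 has two stages. In the first, we cut repeatedly to lower the variance of $\ell$ while keeping its mean under control.

**Lemma 4.4.** *There is a routine with the input and time bound of Lemma 4.3 that outputs an affine function $h$. For each $\ell$ as in that lemma, $h$ is $(1/L)$-aligned with $\ell$ under $\nu$ with probability at least $\exp(-L^{O(1)})$.*

Reaching inverse-polynomial accuracy in this way would take exponential time. However, accuracy $1/L$ is enough to discard a constant fraction of the mass while keeping almost all of the mass next to a wall. Each such cut multiplies the weight of the wall by $5/4$. By (2), logarithmically many cuts then make the distribution polynomially thin.

**Theorem 4.5.** *Let $d\ge2$, $\eta\in(0,1/2)$ and $L=\lceil C_1\log(d/\eta)\rceil$, where $C_1$ is a sufficiently large constant. There is a routine that, given $\eta$ and samples from a log-concave $\nu$, runs in time $\exp(L^{O(1)})$ and outputs an affine function $h$. For each $\eta$-wall $\ell$ of $\nu$, the output is $\eta$-aligned with $\ell$ under $\nu$ with probability at least $\exp(-L^{O(1)})$.*

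Both results are proved in Appendix C.

### 4.2 The case of $k$ halfspaces

For Step 3, we bound the cost of moving each facet outward in terms of its weight.

**Lemma 4.6.** *Let $\mu$ and $K=\{x:\ell_i(x)\ge0,\ i\le k\}$ be as in Theorem 1.1, and let $\nu=\mu_K$. For any $t_1,\dots,t_k>0$,*
$$\mu\{x:\ell_i(x)\ge-t_i\text{ for all }i\}\le\mu(K)\exp\Big(\sum_it_i\,w_\nu(\ell_i)\Big).$$

*Proof.* For real $s$, let $K_s=\{x:\ell_i(x)\ge-st_i\text{ for all }i\}$. For $s>0$ we have $\frac1{1+s}K_{-s}+\frac s{1+s}K_1\subset K$. By (P1), for small $s>0$,
$$\mu(K_1)/\mu(K)\le\nu(K_{-s})^{-1/s}.$$
A union bound gives $\nu(K_{-s})\ge1-s\sum_it_iw_\nu(\ell_i)-o(s)$. Let $s\downarrow0$. ∎

The algorithm of Theorem 1.1 is as follows. Let $\nu=\mu_K$ and $\eta=c_0(\varepsilon/(dk))^2$, for a small constant $c_0$.

1. Run the routine of Theorem 4.5 independently $\lceil p^{-1}\log(4k/\varepsilon)\rceil$ times, where $p$ is the lower bound on its success probability. Collect the outputs in a list $\mathcal H$.
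2. Compute coordinates in which $\nu$ is $\frac12$-isotropic, and add the $2d$ functions $\pm x_1,\dots,\pm x_d$ to $\mathcal H$.
3. Draw $n=\lceil16|\mathcal H|/\varepsilon^2\rceil$ fresh samples $X_1,\dots,X_n$, and output
$$\widehat K=\bigcap_{h\in\mathcal H}\Big\{x:h(x)\ge\min_{a\le n}h(X_a)\Big\}.$$

Appendix D proves that this algorithm is correct, and derives the following consequence.

**Corollary 4.7.** *Intersections of $k$ halfspaces are PAC learnable under every log-concave distribution on $\mathbb R^d$, with error and failure probability $\varepsilon$, in time $\exp(\mathrm{polylog}(dk/\varepsilon))$. The learner does not know the distribution, and its hypothesis is an intersection of $O((k+d)\log(1/\varepsilon))$ halfspaces.*

## 5 Discussion and Conclusion

We have shown that log-concavity alone makes polytopes learnable in quasi-polynomial time. No smoothness, margin or low intrinsic dimension is needed. The dimension is controlled by the Poincaré inequality in two places: it bounds the cumulant tensors, and it limits the number of directions in which a set of moderate probability can be thin.

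Two questions remain. The power of the logarithm in our running time is large and has not been optimized, and we do not know whether polynomial time is possible. Our proof also requires the positive examples to be log-concave, so it does not cover adversarial label noise.

## A Estimating cumulants from samples

*Proof of Proposition 3.3.* We use a formula of Good (1975). Let $\omega=e^{2\pi i/j}$ and $W=\sum_{a=1}^j\omega^aX^{(a)}$, where the $X^{(a)}$ are independent copies of $X$. For $z\in\mathbb R^d$ and small $s$,
$$\log\mathbb Ee^{s\,z\cdot W}=\sum_{a=1}^j\Lambda(\omega^asz)=j\,\langle\kappa_j,z^{\otimes j}\rangle\frac{s^j}{j!}+O(s^{2j}).$$
Exponentiating and comparing coefficients of $s^j$ gives $\mathbb EW^{\otimes j}=j\kappa_j$.

By (P2) and the triangle inequality,
$$\mathbb E\|W^{\otimes j}\|_F^2=\mathbb E|W|^{2j}\le(Cj^2\sqrt d)^{2j}.$$
Let $T$ be the average of $\lceil2\xi^{-2}(Cj^2\sqrt d)^{2j}\rceil$ independent copies of $j^{-1}\operatorname{Re}W^{\otimes j}$. Chebyshev's inequality gives the claim. ∎

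## B Proof of Lemma 4.3

Take $B$ and $J$ from Lemma 4.1, and put $\Gamma=6B\sqrt L$. The routine has four steps.

1. Compute coordinates in which $\nu$ is $\frac1{4\Gamma}$-isotropic.
2. Choose $j$ uniformly from $\{L,\dots,J\}$, and compute $T$ by Proposition 3.3 with $\xi=\frac12(2B)^{-j}$.
3. Compute $u$ as in Lemma 4.2, and let $v=u/|u|$.
4. Choose $s$ uniformly from $[-\Gamma,\Gamma]$, and output $G=\{x:\langle v,x\rangle>s\}$.

The running time is $\exp(L^{O(1)})$. Fix $\ell$ as in the lemma. Step 1 succeeds with probability at least $1/2$, and we assume that it does. Scale $\ell$ so that its gradient $\theta$ is a unit vector. Then $\sigma=\sigma_\nu(\ell)$ lies in $[\frac12,2]$.

**The tensor.** The variable $Y=(\mathbb E_\nu\ell-\ell(X))/\sigma$ satisfies the hypotheses of Lemma 4.1. With probability at least $1/(2J)$, the routine chooses an order $j$ given by that lemma and obtains $\|T-\kappa_j\|_F\le\xi$. For this $j$,
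$$|\langle\kappa_j,\theta^{\otimes j}\rangle|=\sigma^jj!\,|c_j|\ge j!\,(2B)^{-j}.$$
Since $d\le2^j$ and $\rho\le L$, Lemma 3.2 gives $\|\kappa_j\|_F\le j!\,(2L)^{j/2}$. Therefore
$$\frac{|\langle T,\theta^{\otimes j}\rangle|}{\|T\|_F}\ge\frac14\big(2B\sqrt{2L}\big)^{-j}\ge\Gamma^{-j}.$$

**The direction.** By Lemma 4.2, with probability at least $e^{-CJ\Gamma^2}$ we have $|\langle v,\theta\rangle|\ge1/(2\Gamma)$. Put $U=\langle v,X\rangle$. The covariance of $X$ is within $1/(4\Gamma)$ of the identity, so $|\mathrm{Cov}(\ell,U)|\ge1/(4\Gamma)$.

**The threshold.** Let $f(s)=\mathrm{Cov}(\ell,\mathbf 1_{U>s})$. By Fubini's theorem, $\mathrm{Cov}(\ell,U)=\int_{\mathbb R}f(s)\,ds$. Cauchy–Schwarz and (P2) give $|f(s)|\le\min(1,Ce^{-c|s|})$. Since $\Gamma$ exceeds a large constant,
$$\frac1{2\Gamma}\int_{-\Gamma}^{\Gamma}|f(s)|\,ds\ge\frac1{16\Gamma^2}.$$
Hence, with probability at least $1/(32\Gamma^2)$ over $s$,
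$$|f(s)|\ge\frac1{32\Gamma^2}\ge\frac{\sigma}{64\Gamma^2}\ge L^{-8}\sigma .$$
The last inequality holds because $\Gamma^2=O(L^7)$ and $C_0$ is large. The product of the probabilities above is $\exp(-L^{O(1)})$. ∎

## C Proofs of Lemma 4.4 and Theorem 4.5

Both routines follow one scheme, with parameters $r$ and $N$. Start from $Q=\mathbb R^d$. Before each round, toss a fair coin to decide whether to stop, and stop in any case after $N$ rounds. A round replaces $Q$ by its intersection with a halfspace. On stopping, output the result of Lemma 3.5 for $\nu$ and $Q$. The set $Q$ is always convex, so $\nu_Q$ is log-concave.

In the analysis we fix $\ell$ and scale it so that $\sigma_\nu(\ell)=1$. We consider the runs in which every round is *good*, in a sense specified below, and the coins stop the routine as soon as $\sigma_Q(\ell)\le r$. The coins cost a factor of at most $2^{N+1}$ in the success probability.

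*Proof of Lemma 4.4.* Put
$$r=\frac1{100L},\qquad L'=200L^2,\qquad\alpha=(L')^{-8},\qquad N=\lceil(\alpha r)^{-2}\rceil .$$
In each round, apply Lemma 4.3 to $\nu_Q$ with parameter $L'$ to obtain a halfspace $G$. Then replace $Q$ by $Q\cap G$ or $Q\setminus G$, chosen at random.

Define the non-negative potential
$$\Phi(Q)=\mathrm{Var}_Q(\ell)+\frac1L\,\mathbb E_Q\ell .$$
Initially $\Phi\le2$. Call a round good if it keeps at least an $\alpha^2$ fraction of the mass of $Q$ and lowers $\Phi$ by at least $4\alpha^2r^2$.

Suppose that all rounds so far were good and that $\sigma_Q(\ell)>r$. Then $\mathbb E_Q\ell\le2L\le L'\sigma_Q(\ell)$, so Lemma 4.3 applies. With probability $\exp(-L^{O(1)})$ it gives
$$|\mathrm{Cov}_Q(\ell,\mathbf 1_G)|\ge\alpha\,\sigma_Q(\ell).$$
Let $\pi=\nu_Q(G)$. Cauchy–Schwarz shows that $\pi(1-\pi)\ge\alpha^2$, so both sides have enough mass. By the law of total variance,
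$$\pi\,\Phi(Q\cap G)+(1-\pi)\,\Phi(Q\setminus G)=\Phi(Q)-\frac{\mathrm{Cov}_Q(\ell,\mathbf 1_G)^2}{\pi(1-\pi)}\le\Phi(Q)-4\alpha^2r^2 .$$
So at least one choice of side makes the round good.

Since $0\le\Phi\le2$, fewer than $N$ good rounds lead to $\sigma_Q(\ell)\le r$. Throughout these rounds $\nu(Q)\ge\alpha^{2N}=\exp(-L^{O(1)})$, so rejection sampling fits within the time bound. Lemma 3.5, with $m=L^{O(1)}$, then returns a $(1/L)$-aligned function with probability $\exp(-L^{O(1)})$. There are $L^{O(1)}$ rounds, so the total success probability has the same form. ∎

*Proof of Theorem 4.5.* Put $r=\eta/100$ and $N=\lceil\log_{5/4}(1/(\eta r))\rceil=O(L)$. In each round, apply Lemma 4.4 to $\nu_Q$ with parameter $L$ to obtain $h$. Let $b$ be the average of $h$ over $20000$ fresh samples from $\nu_Q$, and replace $Q$ by
$$Q'=Q\cap\{h\le b\}.$$
Call the round good if $\nu_Q(Q')\ge\frac13$ and $w_{Q'}(\ell)\ge\frac54w_Q(\ell)$.

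Suppose that all rounds so far were good and that $\sigma_Q(\ell)>r$. Then $w_Q(\ell)\ge\eta$, so $\ell$ is an $\eta r$-wall of $\nu_Q$. By (3) and the choice of $C_1$, we have $\mathbb E_Q\ell\le L\sigma_Q(\ell)$. By Lemma 4.4 and Chebyshev's inequality, with probability $\exp(-L^{O(1)})$ the function $h$ is $(1/L)$-aligned with $\ell$ under $\nu_Q$ and
$$|b-\mathbb E_Qh|\le\sigma_Q(h)/100 .$$
We show that the round is then good. By (P2),
$$\tfrac13\le\nu_Q(h\le b)\le\tfrac23 .\tag{4}$$

It remains to bound the weight lost in the cut. Put $\tilde\ell=\ell/\sigma_Q(\ell)$, and multiply $h$ and $b$ by a positive number so that $\sigma_Q(h-\tilde\ell)\le1/L$. Define
$$Y=\tilde\ell-\mathbb E_Q\tilde\ell\qquad\text{and}\qquad\Delta=h-\mathbb E_Qh-Y .$$
Choose an affine function $Z$ such that $(Y,Z)$ is isotropic under $\nu_Q$ and $\Delta$ is a linear combination of $Y$ and $Z$. Then $|\Delta|\le|(Y,Z)|/L$ pointwise.

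Let $0<s<1/5$, and consider a point with $0\le\tilde\ell\le s$ and $h>b$. By (2) we have $\mathbb E_Q\tilde\ell\ge\frac12$, and also $\sigma_Q(h)\le2$. So at this point
$$\Delta\ge-\tfrac1{50}-s+\tfrac12\ge\tfrac14,$$
which forces $|(Y,Z)|\ge L/4$. The condition on $\tilde\ell$ confines $Y$ to an interval of length $s$. Integrating the bound (P3) over this part of the plane gives
$$\nu_Q(\tilde\ell\le s,\ h>b)\le Cse^{-cL}\le s\,\eta r/6,$$
provided that $C_1$ is large. Since $w_Q(\tilde\ell)\ge\eta r$, letting $s\downarrow0$ and using (4) yields
$$w_{Q'}(\tilde\ell)\ge\frac{5/6}{2/3}\,w_Q(\tilde\ell)=\tfrac54\,w_Q(\tilde\ell).$$
So the round is good.

After $N$ good rounds we would have $w_Q(\ell)\ge1/r$, and hence $\sigma_Q(\ell)\le r$ by (2). So at most $N$ good rounds are needed, and $\nu(Q)\ge3^{-N}$ throughout. Lemma 3.5, with $m=O(L)$, now returns a function that is $\eta$-aligned with $\ell$ under the original distribution $\nu$, with probability $\exp(-L^{O(1)})$. Multiplying the probabilities over the $O(L)$ rounds completes the proof. ∎

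## D Proofs of Theorem 1.1 and Corollary 4.7

*Proof of Theorem 1.1.* We analyze the algorithm of Section 4.2. Here $L=O(\log(dk/\varepsilon))$, and $|\mathcal H|$, $n$ and the running time are all $\exp(L^{O(1)})$.

Write $K=\{\ell_1\ge0,\dots,\ell_k\ge0\}$ with $\sigma_\nu(\ell_i)=1$. Let $I$ be the set of indices $i$ for which $\ell_i$ is an $\eta$-wall of $\nu$. Each of the following events fails with probability at most $\varepsilon/4$.

1. For every $i\in I$, some $h_i\in\mathcal H$ is $\eta$-aligned with $\ell_i$. This follows from Theorem 4.5 and a union bound.
2. The computed coordinates make $\nu$ $\frac12$-isotropic. This is (P4).
3. Given event 2, all coordinates of $X_1,\dots,X_n$ are at most $C\log(dn/\varepsilon)$ in absolute value. This follows from (P2).
4. We have $\nu(K\setminus\widehat K)\le\varepsilon/4$. Indeed, by exchangeability a fresh sample violates a given constraint of $\widehat K$ with probability at most $1/(n+1)$. So $\mathbb E\,\nu(K\setminus\widehat K)\le\varepsilon^2/16$, and Markov's inequality applies.

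Assume that all four hold. By event 4, it suffices to show that $\mu(\widehat K\setminus K)\le\frac\varepsilon2\mu(K)$.

The $2d$ coordinate constraints define a box that contains $\widehat K$ and all the samples. By event 3, its diameter is at most $R=\sqrt d\,L^{C}$. By event 2, every affine function $f$ has $|\nabla f|\le2\sigma_\nu(f)$, so it varies by at most $2R\,\sigma_\nu(f)$ on the box.

Let $x\in\widehat K$. For $i\notin I$ we have
$$\ell_i(x)\ge\ell_i(X_1)-2R\ge-2R .$$
For $i\in I$, write $\ell_i=\lambda h_i+f$ with $\lambda>0$ and $\sigma_\nu(f)\le\eta$, and let $X_a$ be a sample that minimizes $h_i$. Then
$$\ell_i(x)=\ell_i(X_a)+\lambda\big(h_i(x)-h_i(X_a)\big)+f(x)-f(X_a)\ge-2R\eta .$$

Apply Lemma 4.6 with $t_i=2R\eta$ for $i\in I$ and $t_i=2R$ otherwise. In the first case $w_\nu(\ell_i)\le1$ by (2), and in the second $w_\nu(\ell_i)<\eta$. The enlarged polytope contains both $K$ and $\widehat K$, so
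$$\mu(\widehat K\setminus K)\le\big(e^{2kR\eta}-1\big)\mu(K).\tag{5}$$
Our choice of $\eta$ gives $k\sqrt d\le\varepsilon/\sqrt\eta$ and $L\le C\log(1/\eta)$, with constants that do not depend on $c_0$. Hence
$$2kR\eta\le2\varepsilon\sqrt\eta\,\big(C\log(1/\eta)\big)^C\le\varepsilon/4$$
when $c_0$ is small enough. Since $e^{\varepsilon/4}-1\le\varepsilon/2$, the proof is complete. ∎

*Proof of Corollary 4.7.* Let $\mu$ be the input distribution and $K$ the target. Estimate $\mu(K)$ to within $\varepsilon/4$. If the estimate is at most $3\varepsilon/4$, output the empty set. Otherwise $\mu(K)\ge\varepsilon/2$, and positive examples are available with an overhead polynomial in $1/\varepsilon$. Run the algorithm of Theorem 1.1 with accuracy $\varepsilon'=\varepsilon/8$.

The proof of (5) used at most $k'=k+2d$ of the constraints of $\widehat K$. So the intersection of some $k'$ of them already contains negative examples of mass at most $\varepsilon'$. Draw $\mathrm{poly}(|\mathcal H|/\varepsilon)$ fresh labeled examples. By Hoeffding's inequality and a union bound, they estimate to within $\varepsilon'$ the negative mass inside each of the $2^{|\mathcal H|}$ intersections of constraints.

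Now select constraints greedily, each time excluding as many of the remaining negative examples as possible. If the remaining empirical negative mass is $m$, some constraint excludes at least $(m-2\varepsilon')/k'$ of it. After $\lceil k'\log(1/\varepsilon')\rceil$ steps, the empirical negative mass is at most $3\varepsilon'$, and the true negative mass is at most $4\varepsilon'$.

The selected intersection contains $\widehat K$, so it misses positive mass at most $\varepsilon'$. Its total error is therefore at most $5\varepsilon'\le\varepsilon$. The sample sizes can be chosen so that the estimate of $\mu(K)$, the collection of positive examples, and the final estimates each fail with probability at most $\varepsilon/4$. Together with the failure probability $\varepsilon'$ of Theorem 1.1, this is less than $\varepsilon$. ∎
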